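# Integrality of Weighted Partitions Is Undecidable for One Rectangle and One Polyomino

Claude

*Autonomous unpublished manuscript*

The weighted rectangles partitioning (WRP) problem is extended to an arbitrary set of permitted shapes, which may be translated but not rotated. Such a set is called integral if the relaxation of the set partitioning formulation has no fractional vertex on any field of active pixels. This property is proved to be undecidable for sets that consist of the $600\times1200$ rectangle and one polyomino, possibly with holes. Simpler sets do not suffice: a single shape is always integral, and the integral sets of rectangles are characterized completely.

**Keywords** Partition Problem, Polyominoes, Integer Programming, Integral Polytope, Undecidability

**Mathematics Subject Classification (2020)** 90C10, 05B50, 03D35

## 1 Problem Description

A *pixel* is a unit square of the integer grid, and a *field* $B$ is a finite set of pixels, the active ones. A *shape* is a non-empty finite set of pixels. It is a *polyomino* if it is connected through common sides; holes are allowed. A $k\times l$ rectangle has height $k$ and width $l$. Vectors are written with the horizontal coordinate first.

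For a set $S$ of shapes, a *placement* is a translate of a shape in $S$ that is contained in $B$. The set of placements is denoted by $R(B)$.

**Definition 1.** *Given $S$, $B$, and weights $w:R(B)\to\mathbb R$, the Weighted Shapes Partitioning problem asks for a partition of $B$ into placements of maximum total weight.*

If $S$ contains exactly the rectangles, this is the WRP problem of Deuker and Friedrich [5]. We do not require that $S$ contains the $1\times1$ rectangle, so some fields may have no partition.

### 1.1 Motivation

Deuker and Friedrich show that the relaxation of WRP is integral unless the field contains one of three explicit pixel constellations, and they detect these in linear time. In their conclusion they propose polyominoes as an extension and note that their method has no obvious counterpart there.

We prove a limit on this extension. A description of the non-integral fields for a set $S$ should at least tell us whether there are any. By our main result, Theorem 2, no algorithm can tell this, even if $S$ consists of one fixed rectangle and one polyomino. Consequently, the size of the smallest non-integral field has no computable bound in terms of $S$.

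The result concerns all fields at once, since a single field can be tested by enumerating vertices. It is tight in two respects. One shape never has a non-integral field, and for sets of rectangles Theorem 1 answers the question by an explicit list.

### 1.2 Related Problems

Recognizing whether a given linear system defines an integral polyhedron is coNP-complete [10], even for covering systems [6]. Our question concerns the infinite family of systems generated by two shapes.

For tilings, partitioning a given field into two fixed bars is NP-complete in general [4]. Tiling the plane is undecidable for a fixed number of polyominoes [9], and so is tiling some rectangle [13]. Greenfeld and Tao [7] obtain undecidability with two tiles for periodic subsets of $\mathbb Z^2\times G_0$, where $G_0$ is a finite abelian group. The closest result known to us is by Beauquier and Nivat [3]: it is undecidable whether a finite set of polyominoes tiles every region in at most one way. These results do not address fractional solutions. Moreover, tiling the plane or some rectangle is trivial for our sets, because they contain a rectangle.

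We reduce from the loop problem for Wang tiles, see Kari [8] and the account in [2]. Encoding colors by prongs and pockets is a standard device, used for instance in [9, 13]. The integrality of dominoes together with $2\times2$ squares is essentially the theorem of Abeledo and Atkinson on the Clar problem [1]. We include a short proof based on height functions [12].

### 1.3 Structure of this Work

Section 2 gives the integer programming formulation and settles sets of rectangles. Section 3 constructs the polyomino and proves undecidability. Section 4 lists open questions.

## 2 Integral Sets of Shapes

### 2.1 IP Formulation

As in [5], we maximize $\sum_r w_rx_r$ over the integer points of

$$\Pi(B)=\Big\{x\in\mathbb R_{\ge0}^{R(B)}:\ \sum_{r\ni b}x_r=1\ \text{ for all } b\in B\Big\}.\tag{1}$$

**Definition 2.** *A set of shapes is integral if there is no field $B$ for which $\Pi(B)$ has a fractional vertex.*

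Subsets of integral sets are integral, because omitting shapes restricts $\Pi(B)$ to a face. To show that a set is not integral, it suffices to find an $x\in\Pi(B)$ whose support contains no partition of $B$.

**Lemma 1.** *Let every shape in $S$ be given as a disjoint union of translates of a shape $K$, called its parts. For $x\in\Pi(B)$, the parts of the placements in the support of $x$ are pairwise equal or disjoint. The resulting partition of $B$ does not depend on $x$.*

*Proof.* Let $z(c)$ be the sum of $x_r$ over the placements with part $K+c$. Then $\sum_c z(c)\mathbf 1_{K+c}=\mathbf 1_B$. In the lexicographic order, the first pixel of $K+c$ lies in no $K+c'$ with $c'>c$. Hence the equations determine the values $z(c)$ one after another, and these values are integers. The claim follows from $z\ge0$. □

In particular, a single shape is integral.

Lemma 1 also shows that integrality of a set of rectangles is unchanged if all heights are multiplied by $k$ and all widths by $l$. Indeed, let $K$ be the $k\times l$ rectangle and group the parts by their position modulo $(l,k)$. Every non-empty polytope (1) of the scaled set is then a product of polytopes of the original set, and each of the latter arises from a scaled field.

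### 2.2 Sets of Rectangles

**Lemma 2.** *Every set of rectangles of equal height or of equal width is integral. So are $\{1\times1,1\times2,2\times1\}$ and $\{1\times2,2\times1,2\times2\}$.*

*Proof.* After scaling, rectangles of equal height or width give an interval matrix. The set $\{1\times1,1\times2,2\times1\}$ gives the incidence matrix of a bipartite graph together with unit columns. Both matrices are totally unimodular [11].

For the last set, color the plane adjacency graph of $B$ like a chessboard and orient its edges from black to white. Let $e^+$ and $e^-$ be the faces to the left and right of an edge $e$. Dominoes correspond to edges and $2\times2$ squares to faces. Put $x_f=0$ for all other faces $f$.

For $x\in\Pi(B)$, the values $x_e+x_{e^+}$ form a fractional perfect matching. Hence there is a perfect matching, with incidence vector $M$. The difference of the two is a circulation, so $x_e+x_{e^+}=M_e+h_{e^+}-h_{e^-}$ for some function $h$ on the faces. With $g_f=h_f-x_f$, the polytope is parametrized by

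$$x_e=M_e+g_{e^+}-h_{e^-}\ge0,\qquad x_f=h_f-g_f\ge0,$$

with $h_f=g_f$ for the faces that are not squares. This system in $(g,h)$ is totally unimodular. □

**Lemma 3.** *Two rectangles with different heights and different widths form an integral set only if their sizes are $k\times2l$ and $2k\times l$ for some $k,l$.*

*Proof.* By scaling, let the sizes be $a\times b$ and $c\times d$ with $\gcd(a,c)=\gcd(b,d)=1$.

First let one rectangle have both sides at least two, say $c,d\ge2$. Divide the plane into a grid of $a\times b$ rectangles. A *block* consists of $c\times d$ of these. Take the seven blocks that start in grid row $(c-1)i$ and grid column $(d-1)j$, where

$$(i,j)=(0,1),\ (0,2),\ (1,3),\ (2,2),\ (3,1),\ (2,0),\ (1,0).$$

Two blocks overlap exactly if they are cyclically consecutive. Let $B$ be their union, and cut each block into rectangles of size $c\times d$. By coprimality, no cut lies on a grid line, and different blocks yield different rectangles. Assign $\frac12$ to all these rectangles and to every grid rectangle that lies in only one block. This gives a point of $\Pi(B)$.

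Consider a partition within its support and a horizontal line that is not a grid line. The rectangle sides that meet this line from above and from below cover the same set. They all have length $d$, so they coincide. The same argument applies to vertical lines. Thus each block is used completely or not at all. Exactly one of any two consecutive blocks must be used, which is impossible for seven blocks.

In the remaining case the sizes are $1\times b$ and $c\times1$ with $b,c\ge2$. Unless $b=c=2$, we may assume $b\ge3$. Place six horizontal bars in the rows $0,c,\dots,5c$, starting in the columns $0,2,1,0,1,2$. Each column meets an even number of bars. Pair these consecutively, and join each pair by a vertical segment that includes a pixel of both bars. Let $B$ be the union of the segments.

Each segment has length $1$ modulo $c$. It can therefore be partitioned into vertical bars after omitting its first pixel, and also after omitting its last pixel. Assigning $\frac12$ to all these vertical bars and to the six horizontal bars gives a point of $\Pi(B)$. A partition within its support uses exactly one horizontal bar of each pair. However, the columns $1$, $2$, and $b$ pair the first three bars in a triangle. □

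**Theorem 1.** *A set $S$ of rectangles is integral if and only if one of the following holds:*

*(a) all rectangles have the same height, or all have the same width,*

*(b) $S\subseteq\{k\times l,\ k\times2l,\ 2k\times l\}$ for some $k,l$,*

*(c) $S\subseteq\{k\times2l,\ 2k\times l,\ 2k\times2l\}$ for some $k,l$.*

*Proof.* Sufficiency follows from Lemma 2 and scaling. Let $S$ be integral. If every two sizes share their height or their width, then (a) holds. Otherwise $S$ contains $k\times2l$ and $2k\times l$ by Lemma 3. Comparing any further size with both of them, the lemma leaves only $k\times l$ and $2k\times2l$. It also shows that these two cannot both occur. □

## 3 One Rectangle and One Polyomino

A *Wang tile* is a unit square with colored sides. A *loop* for a finite set $\mathcal W$ of Wang tiles is a simple cycle in the grid graph, with a tile from $\mathcal W$ at each vertex, such that consecutive tiles agree on their common side. Nothing is required of tiles that are not consecutive.

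**Proposition 1** ([8], see also [2])**.** *It is undecidable whether a given finite set of Wang tiles has a loop.*

Let $Q$ be the $600\times1200$ rectangle. We call its translates *bricks*. From now on, a *square* has size $600\times600$, so every brick consists of two squares.

Given $\mathcal W$, we construct a polyomino $P$ from bricks and four single squares. Because of the single squares, fractional placements of $P$ occur in pairs. The distance within a pair stores a Wang tile or a color, and a fractional vertex needs a cycle of overlapping pairs. We first describe $P$ on a coarse grid of *cells* and then replace each cell by a ring of bricks.

### 3.1 The Layout

Rotate the grid of the loop problem by $45^\circ$, so that the sides of a tile are indexed by $d=(d_1,d_2)\in D=\{-1,1\}^2$. There are two kinds of *states*. A *short state* is a pair $(\tau,J)$ with $\tau\in\mathcal W$ and $J\subseteq D$. A *long state* is a color together with an axis $\{d,-d\}$. A short and a long state *match in direction $d$* if the axis contains $d$ and side $d$ of $\tau$ has the given color.

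Every state $s$ has two *labels* $\lambda_s<\rho_s$. Start with $-G,G$ for short states and $-4G,4G$ for long states, and add a different power of ten to every label. Here the integer $G$ exceeds $100$ times the largest of these powers. Then

$$\text{a signed sum of at most six labels vanishes only if the labels cancel in pairs.}\tag{2}$$

We write $\approx$ for equality up to $G/10$. Put $n_s=\rho_s-\lambda_s$. These numbers are distinct, with $n_s\approx2G$ for short states and $n_s\approx8G$ for long states.

Whenever a short state $s=(\tau,J)$ and a long state $\sigma$ match in direction $d$, we put into a set $U_d$ the four differences $\ell'-\ell$, where $\ell$ is a label of $s$ and $\ell'$ is a label of $\sigma$. One of the four also goes into the subset $U_d^*$, namely $\lambda_\sigma-\rho_s$ if $d\in J$ and $\lambda_\sigma-\lambda_s$ otherwise. All elements of $U_d$ are $\approx\pm3G$ or $\approx\pm5G$. By (2), each of them determines its two labels.

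Write $[j,i]_d$ for the cell $(100Gd_1+j,\ id_2)$. The *layout* $L\subseteq\mathbb Z^2$ arises from the *body* $[-150G,150G]\times[-2,2]$ by the following changes for each $d\in D$.

- Add the *knob* $[0,3]_d$.
- Add the *prong* $[20G,3]_d,\ [20G,4]_d,\ [20G,5]_d$.
- Remove the *notch* formed by $[j,1]_d$ and $[j,2]_d$ for $34G\le j\le46G$.
- For each $u\in U_d$, cut a *pocket*: remove $[u,2]_d$, and also remove $[u,1]_d$ unless $u\in U_d^*$.

The layout is connected, since its middle row is intact. Define

$$t(d,u)=(200Gd_1-20G+u,\ 6d_2),$$
$$T=\{\pm(n_s,0): s\text{ a state}\}\ \cup\ \{\pm t(d,u): d\in D,\ u\in U_d^*\}.$$

Translation by $t(d,u)$ maps $[j,i]_{-d}$ to $[j-20G+u,\ 6-i]_d$. Thus one prong of the translate occupies $[u,3]_d$, $[u,2]_d$, and $[u,1]_d$. For $|u|\le6G$, prong $d$ of $L$ enters a notch of the translate, and the remaining prongs miss the other copy. We obtain two properties.

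**(L1)** For $u\in U_d$, the set $L\cap(L+t(d,u))$ is $\{[u,1]_d\}$ if $u\in U_d^*$, and is empty otherwise.

**(L2)** For $|u|\le14G$ and $u\notin U_d$, this intersection is non-empty and $t(d,u)\notin T$.

### 3.2 The Ring

Two unions of squares are *compatible* if each square of one is equal to or disjoint from each square of the other. We need a ring that has no compatible overlap with a translate of itself.

Let $m=2|L-L|+100$, $X=1200(m+5)$, and $Y=600(m+7)$. Define points $v_0,\dots,v_{k-1}$, where $k=2m+6$, in ten consecutive classes. Classes 2 and 7 have $m-1$ points each, and the others have one. Start at $v_0=(-600m,-300m-1500)$ and proceed by the steps in Table 1.

Put $v_{i+k}=-v_i$, with indices modulo $2k$, and give $v_{i+k}$ the class of $v_i$. The points lie in order on the boundary $\Gamma$ of a centrally symmetric convex polygon. Consecutive steps differ by at most $400$ in each coordinate.

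Table 1: Steps and shifts of the ring.

| class | step to next point | shift of $v_i$ | shift of $v_{i+k}$ |
|---|---|---|---|
| 1 | (1200, 0) | (0, 0) | (0, −1) |
| 2 | (1200, 0) | (0, 0) | (0, 0) |
| 3 | (1200, 300) | (0, 2) | (0, 0) |
| 4 | (800, 600) | (0, 1) | (0, 0) |
| 5 | (400, 600) | (0, 1) | (4, 0) |
| 6 | (0, 600) | (1, 1) | (4, 0) |
| 7 | (0, 600) | (4, 1) | (4, 0) |
| 8 | (−400, 600) | (2, 1) | (4, 0) |
| 9 | (−800, 600) | (3, 1) | (4, 0) |
| 10 | (−1200, 300) | (1, 1) | (0, 0) |

Let $c_i$ be $v_i$ plus its shift. The *ring* $C$ consists of the disjoint bricks with centers $c_i$. Consecutive bricks touch, except for one gap of width one between the bricks $k-1$ and $k$. The following properties are read off the table.

**(C1)** The ring is connected and has bounding box $[-\frac X2+4,\frac X2+4]\times[-\frac Y2+300,\frac Y2-300]$. Class 2 reaches the top and bottom of this box, and $C$ touches $C+(X,0)$ along class 7.

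**(C2)** Apart from the gap, $C$ contains all pixels within distance $40$ of $\Gamma$.

**(C3)** For every brick of $C$ there is another one whose vertical position differs by one or two pixels.

**(C4)** The sums $c_i+c_{i+k}$ are different for different classes.

**Lemma 4.** *If $C$ and $C+t$ overlap and are compatible, then $t=0$.*

*Proof.* Call $(i,j)$ a *meeting* if brick $i$ of $C$ overlaps brick $j$ of $C+t$. By compatibility, a meeting satisfies

$$c_i-c_j-t\in\{(0,0),\pm(600,0)\}.\tag{3}$$

If $v_{i'}-v_{j'}$ differs from $v_i-v_j$ by at most $400$ in each coordinate, then $(i',j')$ is also a meeting. Indeed, the shifts contribute at most $16$, so the two centers are at most $1016$ apart horizontally and $416$ vertically.

In particular, $(j+k,i+k)$ is a meeting. Subtracting the two instances of (3) gives $c_i+c_{i+k}=c_j+c_{j+k}$, because these sums are small. By (C4), the two bricks of every meeting have the same class.

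If this class is 2 or 7, move both bricks in the same direction along their sides until one leaves the class. So there is a meeting $(i,j)$ in one of the other classes, where $j=i$ or $j=i+k$.

If $j=i+k$, then $(i+1,i-1+k)$ is a meeting, since $v_{i+1}+v_{i-1}-2v_i$ is a difference of consecutive steps. Its classes differ, a contradiction. If $j=i$, then $t=0$ or $t=\pm(600,0)$. In the latter case a brick of class 1 meets a brick of class 2, again a contradiction. □

### 3.3 The Polyomino

We identify a cell vector $(i,j)$ with the pixel vector $(iX,jY)$. The shape $P$ has three kinds of components.

- **Rings.** For each $c\in L$, take the ring $C+c$, whose *center* is $c$.
- **Connectors.** Vertically adjacent rings are separated by a *layer* of height $600$. Join them in this layer, measuring horizontal positions from their centers. A knob is joined to the body by a *port*, the single square over $[-300,300]$. All other pairs are joined by a *stopper*, the two bricks over $[-1201,-1]$ and $[0,1200]$.
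- **Keys.** For each $t\in L-L$ outside $T\cup\{0\}$, reserve a different even-numbered brick of class 2 on the bottom side of $C$. Choose $c\in L$ with $c-t\in L$. In the ring at $c$, put a brick exactly on top of the reserved one. In the ring at $c-t$, do the same but shift it one pixel to the right.

By (C1), $P$ is a polyomino. It is a disjoint union of bricks and four ports, and it is computable from $\mathcal W$.

Consider a horizontal row of abutting squares that is compatible with $P$.

**(P1)** The row cannot pass through a stopper. If it spans the whole width of a ring, it contains no square of that ring or of its keys.

The first claim holds because the two bricks of a stopper are one pixel apart. The claim for the ring follows from (C3). A row through a key would partly overlap a brick of class 4.

We call two centers *close* if they differ by at most $0.6X$ horizontally and $0.6Y$ vertically.

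**Lemma 5.** *(a) Let $t\ne0$, and let $P$ and $P+t$ be compatible. If they overlap, or if a center of one is close to a center of the other, then $t\in T$.*

*(b) For $t\in T$, the set $P\cap(P+t)$ is a non-empty union of common bricks. For a cell vector $t$ with $L\cap(L+t)=\emptyset$, it is empty.*

*Proof.* (a) We first find two overlapping rings. If two translates of $\operatorname{conv}\Gamma$ meet, then their boundaries meet, and the rings overlap by (C2). This covers close centers, since $\operatorname{conv}\Gamma$ contains $[-0.3X,0.3X]\times[-0.3Y,0.3Y]$. It also covers two overlapping keys.

If a connector overlaps the other copy, one of the two centers it joins is close to a center of that copy. Finally, let a key overlap a ring brick of the other copy, while the two convex hulls are disjoint. Then this brick contains a point of the translate of $\Gamma$ around the key, so it overlaps that ring by (C2).

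By Lemma 4, two rings coincide, and hence $t\in L-L$. If $t\notin T$, the two keys chosen for $t$ overlap with an offset of one pixel. This contradicts compatibility.

(b) Under a cell vector, components can overlap only at common cells. For $t\in T$ there are common cells, and none of them is a knob. Two keys on the same reserved brick meet only under a translation outside $T$. Thus only identical rings and identical stoppers overlap. □

### 3.4 Loops and Fractional Vertices

From now on $S=\{Q,P\}$, and a placement $P+a$ is denoted by $a$.

**Lemma 6.** *If $\mathcal W$ has a loop, then $S$ is not integral.*

*Proof.* Draw the loop with steps $2d$, $d\in D$, and add the midpoints of its edges. Two points of this cycle differ by an element of $D$ only if they are consecutive.

Give each midpoint the long state formed by the color and the axis of its edge. Give each tile $\tau$ the short state $(\tau,\emptyset)$, except that one tile receives $(\tau,\{d\})$, where $d$ points to one of its two neighbors on the cycle.

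The *base* of a point $(i,j)$ is the cell $(200Gi,6j)$ for a short state and $(200Gi-20G,6j)$ for a long state. For a point with state $s$, take the pair of placements obtained by adding $(\lambda_s,0)$ and $(\rho_s,0)$ to its base.

The two placements of a pair overlap. By (L1) and Lemma 5, there is exactly one overlap between consecutive pairs. All other pairs are disjoint, being at least $12$ cells apart vertically or more than $300G$ cells horizontally. So the overlap graph has no triangle. It has an odd cycle, which uses both placements at the exceptional tile and the left placement at every other point.

In each pair, join corresponding ports by a row of squares, called a *wire*, which includes both ports. This is possible because $1200$ divides $X$. To see that the wires meet nothing else, measure columns from that of $[0,3]_d$ translated to the base.

- For a short pair, the wire extends from $\approx-G$ to $\approx G$. The nearest possible stoppers in its layer are at $\approx\pm4G$.
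- For a long pair, it extends from $\approx-4G$ to $\approx4G$. The nearest stopper in its layer is at $\approx16G$.

Let $B$ be the union of the placements and wires. Assign $\frac12$ to each chosen placement of $P$, to each brick that belongs to only one of them, and to each brick formed by two consecutive squares of a wire. This is a point of $\Pi(B)$. A partition within its support must use exactly one of any two overlapping placements of $P$. The odd cycle makes this impossible. □

For the converse, fix a field $B$ and a fractional vertex $x$ of $\Pi(B)$. We consider only placements in the support of $x$. By Lemma 1, they are pairwise compatible and their squares partition $B$. A *run* is a maximal sequence of these squares with successive offsets $(600,0)$. Two placements of $P$ are *partners* if they differ by $\pm(n_s,0)$ for a state $s$.

**Lemma 7.** *Every placement of $P$ has at most one partner. Two ports in the same run are corresponding ports of partners. The wire between them shares no square with a brick of any placement of $P$.*

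*Proof.* Two different partners of one placement would overlap and have horizontal distance $\approx0$, $4G$, $6G$, $10G$, or $16G$. This contradicts Lemma 5(a).

Let a run contain a port of $a$ and, at the same position or to its right, a port of $b$. The stopper at the foot of a prong of $a$ lies in the same layer, $20G$ cells to the right of the first port. By (P1), the ports are less than $20G+1$ cells apart. In particular, $a\ne b$.

Of the two centers joined by the port of $b$, one is level with the outer body row of $a$. It is close to a center of $a$ unless it lies at a pocket. In that case the ports are less than $6G$ cells apart, so the stopper of $a$ lies between $14G$ and $20G$ cells to the right of the port of $b$. There the outer body row of $b$ is complete, and one of its centers is close to a center joined by the stopper.

In both cases $b-a\in T$ by Lemma 5(a). Ports lie $2.5$ cells above or below the middle row, so the vertical offset of $a$ and $b$ is $0$ or $\pm5$. Only $0$ occurs in $T$, so they are partners. The two ports correspond because they are less than $20G+1$ cells apart.

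Now let a brick of a placement $c$ contain a square of the wire. Consider the center of its cell, or of an adjacent cell if the brick belongs to a stopper. If this center is horizontally more than $0.6X$ away from both ports, the wire spans the whole ring or stopper, contradicting (P1). Otherwise the center is close to a center of $a$ or $b$, so $c-a$ is a cell vector. Then the rings and keys of $c$ avoid the layer, and the brick belongs to a stopper at the position of a port. Such a stopper is not compatible with the port. □

Let $F$ be the set of placements $a$ of $P$ with $0<x_a<1$, and let $H$ be the overlap graph on $F$.

**Lemma 8.** *Every $a\in F$ has a partner in $F$, and the two are joined by a wire at each of their four ports. The graph $H$ contains an odd cycle.*

*Proof.* Number the squares of a run from $1$ to $N$, and let $e_i$ be the brick formed by the squares $i$ and $i+1$. Let $y_i$ be $x_{e_i}$ plus the total value of the placements of $P$ that have $e_i$ as one of their bricks. Let $\pi_i$ be the total value of those with a port at square $i$. Then

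$$y_{i-1}+y_i+\pi_i=1\quad(1\le i\le N),\qquad y_0=y_N=0.\tag{4}$$

If $F$ were empty, (4) would make $x$ integral. So $F\neq\emptyset$.

By Lemma 7, a run contains at most two ports. Solving (4) from both ends shows that $y_i$ is an integer unless $e_i$ lies in the wire between two ports. Hence each port of $a\in F$ shares its run with a port of the partner of $a$. The partner is then fractional as well, and so is every $y_i$ on the wire. There, $y_i=x_{e_i}$ by Lemma 7.

Suppose that $H$ has a proper coloring $\chi:F\to\{-1,1\}$. Change $x_a$ by $\varepsilon\chi(a)$ for all $a\in F$, and compensate as follows.

- A brick $e$ of a placement in $F$ has $y$-value $1$. It belongs to at most two placements in $F$, because $H$ has no triangle. If there are two, their changes cancel. If there is only $a$, then $x_e=1-x_a>0$, and we change $x_e$ by $-\varepsilon\chi(a)$.
- Along a wire that starts at a port of $a\in F$, change the positive values $x_{e_i}$ alternately by $-\varepsilon\chi(a)$ and $+\varepsilon\chi(a)$. The ports are an even number of squares apart and partners have opposite colors, so (4) also holds at the other end.

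The result lies in $\Pi(B)$ for small $\varepsilon$ of either sign. This is impossible for a vertex. □

Thus $F$ splits into pairs of partners. A pair at distance $n_s$ is given the state $s$. Its left member gets the label $\lambda_s$ and its right member gets $\rho_s$. The *base* of the pair is $a-(\ell,0)$, where $a$ is either member and $\ell$ is its label.

**Lemma 9.** *If an edge of $H$ joins two different pairs, then one pair is short, the other is long, and their states match in some direction $d$. The base of the long pair is the base of the short pair plus $t(d,0)$. No second edge joins the two pairs.*

*Proof.* By Lemma 5(a), the ends of the edge satisfy $b-a=t(d,u)$ with $u\in U_d^*$. Write $u=\lambda_\sigma-\ell$, where $\ell$ is a label of a short state $s$ that matches $\sigma$ in direction $d$. We show that $a$ has label $\ell$ and $b$ has label $\lambda_\sigma$.

Let $a+(n,0)$ be the partner of $a$. Its offset to $b$ is $t(d,u-n)$ with $|u-n|\le14G$. By (L2) and Lemma 5(a), $u-n\in U_d$.

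The prong of $b$ has a stopper in the layer of port $d$ of $a$, at horizontal offset $u$ from this port. The wire cannot pass through it, so $u$ does not lie between $0$ and $n$. Thus $u-n$ is negative, as $u$ is. Since $|n|\approx2G$ or $|n|\approx8G$, one of $u$ and $u-n$ is $\approx-3G$ and the other is $\approx-5G$. In particular, the pair of $a$ is short. Write $n=\ell''-\ell'$, where $\ell'$ is the label of $a$. Then $\lambda_\sigma-\ell-\ell''+\ell'\in U_d$, and (2) gives $\ell'=\ell$.

Let $b+(n',0)$ be the partner of $b$. As before, both $u+n'$ and $u-n+n'$ lie in $U_d$. Of the possibilities $n'\approx\pm2G,\pm8G$, this leaves only $n'\approx8G$. Hence $n'=\rho_{\sigma'}-\lambda_{\sigma'}$ for a long state $\sigma'$. Applying (2) to $u+n'\in U_d$ gives $\sigma'=\sigma$.

The statement on the bases follows. Exactly one of the four label differences lies in $U_d^*$, so the edge is unique by (L1) and Lemma 5(b). □

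**Theorem 2.** *Let $Q$ be the $600\times1200$ rectangle. Given a polyomino $P$, possibly with holes, it is undecidable whether $\{Q,P\}$ is integral.*

*Proof.* Construct $P$ from $\mathcal W$ as above. By Proposition 1 and Lemma 6, it remains to derive a loop from a fractional vertex.

By Lemma 8, $H$ has a cycle. Contract every pair of partners. By Lemma 9 no parallel edges arise, so there is a simple cycle of pairs, alternately short and long. Follow this cycle in the grid. For an edge with direction $d$ as in Lemma 9, move by $d$ from the short to the long pair, and by $-d$ in the reverse direction. The formula for the bases shows that this walk is closed.

Two pairs at the same point of the walk have the same base. Their placements then overlap at vertical offset zero, so the pairs are equal by Lemmas 5(a) and 7. The walk is therefore a simple cycle.

Both neighbors of a long pair lie on its axis, hence on opposite sides of it. Their tiles show its color on the sides that face it. The tiles of the short pairs thus form a loop with steps $2d$, $d\in D$. □

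**Corollary 1.** *There is no computable function $f$ such that every non-integral set $\{Q,P\}$ has a fractional vertex on a field with at most $f(|P|)$ rows and columns.*

*Proof.* Otherwise integrality could be decided by enumerating these fields and the vertices of their polytopes. □

## 4 Conclusion and Possible Extensions

Whether the relaxation (1) is integral on every field has an explicit answer for one shape and for arbitrary sets of rectangles. For one fixed rectangle and one polyomino it is undecidable. An extension of the results of [5] to polyominoes must therefore restrict the shapes, or give up on deciding whether non-integral fields exist.

Our polyomino has many holes, and the rigidity of its rings relies on the large size of $Q$. We do not know whether Theorem 2 holds for simply connected polyominoes, or with a domino or a square in place of $Q$. We also leave open the complexity of testing a single field when the set of shapes is fixed and does not contain the $1\times1$ rectangle.
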